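# The Price of a Shared Score in Permutation Invariant Multi-task Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A common permutation invariant policy for resource allocation scores each entity with a shared network and passes the scores through a softmax. One such policy can then be trained on many tasks, each a subset of a universe of entities. We ask how much reward this design gives up when data and network capacity are unlimited. For tasks with up to $m$ entities, separable concave rewards and exogenous states, we show that the loss on the worst task is a factor $(1+o(1))(4m/27)^{1/3}$, and the loss in average reward is a factor $(1+o(1))\ln m$. Both leading constants are exact, and explicit scores attain them. For $T$ equally weighted tasks with independent stationary entities, the largest possible factor lies between $\ln T$ and $2+\ln T$. Replacing the softmax by an arbitrary order-preserving output layer lowers the worst-task factor only to $\Theta(m^{1/4})$.

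## 1 Introduction

Multi-task reinforcement learning gains samples by making several tasks share one policy. Cai, Lim and Wynter [1] observed that resource allocation suits this approach. Every subset of a universe of entities defines a task, and a permutation invariant policy can be trained on all of them. Their network maps the state of each entity to a score, using the same parameters for every entity, and a softmax turns the scores into shares of the resource.

This design imposes more than symmetry. The ratio between the shares of two entities is fixed by their two states, whichever other entities are present. For a single task with fixed states and concave rewards this costs nothing, since an optimal allocation can itself serve as the scores. When tasks overlap, the same score has to be right in different company. The performance bound of [1] concerns least squares policy iteration and does not measure this cost. We therefore ask: *what fraction of the optimal reward can one shared score guarantee across all the tasks?*

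If rewards are linear, a softmax at low temperature is nearly optimal on every task. With diminishing returns there is a conflict. Scores must rise steeply with value, or a valuable entity will be drowned out by a crowd of poor ones. They must also not rise too steeply, or an entity that needs very little of the resource will take all of it. We show that the best compromise is to square the reward that an entity would obtain from the share $\sqrt{2/m}$.

Our contributions are the following: (1) we determine the worst-task price of a shared score, including its leading constant; (2) we do the same for the average reward under an arbitrary task distribution; (3) we determine, to within an additive 2, how the price depends on the correlation between entities and on the number of tasks; and (4) we determine the order of the worst-task price when the softmax may be replaced by any order-preserving layer.

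## 2 Related work

The architecture of [1] is close to the portfolio network of Jiang, Xu and Liang [2], and its output layer is Luce's choice rule [3]. More general equivariant networks let each entity see a pooled summary of the others [4]. Gilster and Tang [5] note that some policies for allocating multi-level treatments cannot be represented by one global ranking. Interference between tasks is often treated as a training problem, for instance by rescaling the rewards of each task [6]. The interference studied here remains after training has found the best parameters.

The closest question to ours is that of test scores, posed by Kleinberg and Raghu [7] and developed by Sekar, Vojnovic and Yun [8]. Items are scored in isolation and a team of given size is selected, which yields constant-factor guarantees for broad classes of submodular objectives. In our setting the scores must also determine how many entities are served and how much each receives, and no constant factor is possible.

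Allocation in proportion to bids is Kelly's mechanism, whose pure Nash equilibria attain $3/4$ of the optimal welfare [9]. Those bids depend on the competitors. Caragiannis and Voudouris [10] prove a factor 2 for pure Bayes–Nash equilibria with independent valuations, where a bid depends only on the bidder's own valuation and the prior. The case $\kappa=1$ of our Theorem 3 is essentially theirs, and one step of our proof adapts their Lemma 3.1. Gkatzelis, Psomas and Tan [11] study allocation in proportion to powers of linear values under fairness constraints.

We also use two standard devices: a randomly shifted geometric grid [12], and the harmonic instance from single-price auctions [13]. For worst-case or correlated tasks, we know of no earlier guarantee for general concave rewards beyond the factor $m$ given by equal shares, and of no earlier lower bound against arbitrary scores.

## 3 Preliminaries

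A *universe* is a finite set $\mathcal X$ of entity states. Each $x\in\mathcal X$ has a reward function $u_x:[0,1]\to[0,\infty)$ that is continuous, concave and nondecreasing, with $u_x(0)=0$. We repeatedly use the consequence
$$u_x(a)\ge u_x(b)\min\{1,a/b\}\qquad(0\le a\le1,\ 0<b\le1).\tag{1}$$

Fix $m\ge2$. A *configuration* $\mathbf x=(x_i)_i$ lists the states of between 1 and $m$ entities, with repetitions allowed. We write $u_i=u_{x_i}$. An allocation $\mathbf a$ satisfies $a_i\ge0$ and $\sum_i a_i=1$. Let
$$R(\mathbf x,\mathbf a)=\sum_i u_i(a_i),\qquad R^*(\mathbf x)=\max_{\mathbf a}R(\mathbf x,\mathbf a).$$
Up to an additive constant, this class contains the synthetic reward of [1]. It does not contain their portfolio reward, which is not separable.

A task $t$ is a set of at most $m$ entities. We assume throughout that their states are *exogenous*, that is, unaffected by the allocations. Given task weights $p_t$, the multi-task objective is
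$$J(\pi)=\sum_t p_t\,\mathbb E_t\sum_{n=1}^N\gamma^{n-1}R(\mathbf x_n,\pi(\mathbf x_n)).$$
This is a constant multiple of $\mathbb E_\mu R(\mathbf x,\pi(\mathbf x))$, where the discounted distribution $\mu$ of configurations does not depend on $\pi$. The best policy, even among those that use the history, earns the same multiple of $\mathbb E_\mu R^*$. Conversely, every $\mu$ arises from tasks with constant states. It therefore suffices to study configurations and distributions over them. We exclude those with zero optimal reward from all ratios.

## 4 Theoretical Results

We first define the policy class, placing no restriction on the scoring network.

**Definition 1 (Score Policy).** A score is a function $s:\mathcal X\to[0,\infty)$. Its policy is $a_i=s(x_i)/\sum_j s(x_j)$, with equal shares if all the scores vanish. Its reward is denoted by $R_s(\mathbf x)$.

This is the softmax of the logits $\ln s(x_i)$. Since $R_{s+\delta}\to R_s$ as $\delta\downarrow0$, requiring positive scores changes none of the following quantities.

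**Definition 2 (Price of a Shared Score).** The worst-task price and the price under $\mu$ are
$$P_{\rm wc}(m)=\sup_{\mathcal X}\ \inf_s\ \max_{\mathbf x}\frac{R^*(\mathbf x)}{R_s(\mathbf x)},\qquad P(\mu)=\frac{\mathbb E_\mu R^*}{\sup_s\mathbb E_\mu R_s}.$$
The average price $P_{\rm av}(m)$ is the supremum of $P(\mu)$ over all universes and distributions.

The score is chosen with full knowledge of the universe and of $\mu$. Our lower bounds also hold if every task must have exactly $m$ entities, by padding with entities of zero reward.

**Theorem 1 (Worst-Task Price).** *For every $m\ge2$,*
$$\Big(\frac{4(m-1)}{27}\Big)^{1/3}\le P_{\rm wc}(m)\le\Big(1+\Big(\frac{4m}{27}\Big)^{1/6}\Big)^2 .$$
*The score $s(x)=u_x\big(\sqrt{2/m}\big)^2$ guarantees the upper bound in every universe.*

All four theorems are proved in the Appendix. A multi-task learner that maximizes $J$ may sacrifice some tasks, and this reduces the price from polynomial to logarithmic.

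**Theorem 2 (Average Price).** *For every $m\ge2$, $P_{\rm av}(m)\le1+\ln m$. As $m\to\infty$, $P_{\rm av}(m)=(1+o(1))\ln m$.*

The price is smaller still when the state of one entity says little about its competitors.

**Assumption 1 (Pairwise Correlation).** For a given $\kappa\ge1$ and all $f,g:\mathcal X\to[0,\infty)$,
$$\mathbb E_\mu\sum_{i\ne j}f(x_i)g(x_j)\le\kappa\,\Big(\mathbb E_\mu\sum_i f(x_i)\Big)\Big(\mathbb E_\mu\sum_i g(x_i)\Big).$$

**Theorem 3 (Price of Correlation).** *Under Assumption 1, $P(\mu)\le2+\ln\kappa$ for every $m$. The supremum of $P(\mu)$ over all $m$ and all such $\mu$ is at least the harmonic number $H_{\lfloor\kappa\rfloor}>\ln\kappa$.*

This applies directly to tasks generated as in [1].

**Corollary 1 (Tasks as Subsets).** *Suppose that $M$ entities have independent stationary state processes.*

*(a) If the tasks are all the $m$-subsets and $\max_t p_t\le K\min_t p_t$, then $P(\mu)\le2+2\ln K$.*

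*(b) For any $T$ equally weighted tasks, $P(\mu)\le2+\ln T$. Some such families have price at least $H_T-\delta$, for any given $\delta>0$.*

*Proof.* (a) Uniform weights give $\kappa=1$, because $\frac{m(m-1)}{M(M-1)}\le(m/M)^2$. Comparing with uniform weights, and writing $T=\binom Mm$, we may take $\kappa=Tp_{\max}/(Tp_{\min})^2\le K^2$.

(b) Let $F_t$ and $G_t$ be the expected sums of $f$ and $g$ in task $t$. The left side of Assumption 1 is at most $\frac1T\sum_tF_tG_t\le T\big(\frac1T\sum_tF_t\big)\big(\frac1T\sum_tG_t\big)$, so we may take $\kappa=T$. The lower bound of Theorem 3 is proved with $T$ equally weighted tasks whose states are constant. ∎

It is natural to try to escape Theorem 1 by changing the output layer. Call a policy *order-preserving* if there is a score $s$ such that $s(x_i)\ge s(x_j)$ implies $a_i\ge a_j$ in every configuration. The allocation may otherwise depend arbitrarily on the whole configuration. This includes sparsemax [14], top-$k$ rules that share ties equally, and a softmax whose temperature depends on the task. Define $P_{\rm ord}(m)$ like $P_{\rm wc}(m)$, with the infimum taken over these policies.

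**Theorem 4 (Arbitrary Order-Preserving Layers).** *For every $m\ge2$,*
$$\tfrac12m^{1/4}-1\le P_{\rm ord}(m)\le4\lceil m^{1/4}\rceil .$$

**Remark 1.** The upper bounds need some restriction on the dynamics. Suppose that two identical entities produce reward only after one of them has received more than half of the resource. Every deterministic permutation invariant policy then earns zero. Our lower bounds do not rely on such symmetry breaking: by concavity, our setting always has an optimal policy that is permutation invariant.

## 5 Constructing Near-Optimal Scores

The score in Theorem 1 requires one evaluation of each reward function. The scores for Theorems 2 and 3 are built from demands. Let $u_x'$ denote the left derivative. The *demand* of state $x$ at price $\lambda>0$ is
$$d_x(\lambda)=\sup\big(\{0\}\cup\{a\in(0,1]:u_x'(a)\ge\lambda\}\big).$$
Theorem 3 uses the score $d_x(\lambda)$ for a single price. For an arbitrary distribution, the relevant prices can span any range, so Algorithm 1 uses a grid of prices and gives higher prices priority.

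> **Algorithm 1: Randomized shared score** (parameter $W>1$)
>
> 1. With probability $1/(1+\ln m)$, return $s\equiv1$.
> 2. Otherwise draw $\xi$ uniformly from $[0,1)$.
> 3. For each state $x$, set $\lambda_x=u_x'(1/m)$.
> 4. If $\lambda_x=0$, set $s(x)=0$. Otherwise let $k$ be the largest integer with $m^{\xi+k}\le\lambda_x$, and set $s(x)=W^k\,d_x(m^{\xi+k})$.
> 5. Return $s$.

The algorithm does not use $\mu$. We prove that, in the limit $W\to\infty$, its expected reward is at least $R^*(\mathbf x)/(1+\ln m)$ on every configuration. A random draw shared by all entities therefore lowers even the worst-task price to $1+\ln m$, in expectation.

## 6 A Synthetic Example

The cube root already appears with three states and three tasks. For an integer $r\ge2$, let
$$u_A(a)=ra,\qquad u_B(a)=r^2a,\qquad u_C(a)=\min\{r^3a,1\},$$
and take any positive scores $s_A,s_B,s_C$.

| Task | Lower bound on $R^*$ | Upper bound on $R_s/R^*$ |
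|---|---|---|
| one $A$, one $C$ | $r$ | $1/r+s_A/s_C$ |
| one $B$, $r^3$ copies of $A$ | $r^2$ | $1/r+s_B/(r^3s_A)$ |
| $r^3$ copies of $C$, $r^3$ copies of $B$ | $r^3$ | $1/r+s_C/s_B$ |

In each row, the term $1/r$ bounds the contribution of the second group, and the score ratio bounds the share of the first. The three ratios multiply to $r^{-3}$, so one of them is at most $1/r$. With $r=10$, every score policy earns at most 20% of the optimum on one of these tasks. Rescaling the reward of each task leaves this conclusion unchanged.

## 7 Conclusions

A shared score followed by a softmax loses a factor of about $(4m/27)^{1/3}$ on the worst task and about $\ln m$ on average. For uniformly random subsets of independent stationary entities it loses a factor of at most 2. This supports the random task generation of [1], while showing that good average reward need not carry over to a particular task. A constant guarantee for every task requires a deterministic policy to let the ranking of two entities depend on their competitors.

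These results concern what the architecture can represent, and we make no claim that gradient training finds the best score. The exact price at $\kappa=1$ and the leading constant in Theorem 4 remain open.

## Appendix

Auxiliary symbols are local to each proof.

### A.1 The worst-task price

**Lemma 1.** *For $\theta\in[0,1)$ and $y,z\in[0,1]$,*
$$(1-y)^{3/2}+\sqrt{2\theta y}\ \le\ \sqrt{1+\theta}\ \le\ \frac{(1-z)^{3/2}}{\sqrt{1-\theta}}+\sqrt{2z}.$$

**Proof.** If $y\le1/4$, then $(1-y)^3+2y=1-y(1-3y+y^2)\le1$, and the first inequality follows from Cauchy–Schwarz.

If $y\ge1/4$, then $\sqrt{1+\theta}-\sqrt{2\theta y}$ is nonincreasing in $\theta\in[0,1]$, because $\theta/(1+\theta)\le2y$. It thus suffices to check $\theta=1$. With $\tau=\sqrt y$, that case follows from $(1-\tau)(1+\tau)^3\le27/16<2$.

For the second inequality put $q=(1+\theta)/2$. The case $z\ge q$ is immediate. Otherwise write $z=q\tau^2$ with $0\le\tau<1$. The claim becomes $(1-z)^3\ge4q(1-q)(1-\tau)^2$. Since $1-z=(1-q)+q(1-\tau^2)$, we have $(1-z)^2\ge4q(1-q)(1-\tau^2)$. Multiply by $1-z\ge1-\tau^2$ and use $1-\tau^2\ge1-\tau$. ∎

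**Theorem 1, upper bound.** *Let $\rho=(4m/27)^{1/3}$, $c=\sqrt{2/m}$ and $s(x)=u_x(c)^2$. Then $R^*\le(1+\sqrt\rho)^2R_s$ on every configuration.*

**Proof.** If every $u_i(c)$ vanishes, then $R^*=0$ by (1). Otherwise multiply all the rewards by a common factor so that $\sum_iu_i(c)^2=1$. This does not change the allocation, which is now $a_i=u_i(c)^2$.

Let $\mathbf b$ be an optimal allocation and let $\varepsilon\in(0,1)$. Put $\mathcal S=\{i:a_i<\varepsilon b_i\}$, and let $\mathcal H$ be its complement. Then $h:=\sum_{\mathcal H}a_i\ge1-\varepsilon$. Consequently $\theta:=|\mathcal S|/m<1$, and $|\mathcal H|\le(1-\theta)m$. Write $R_s=A_{\mathcal S}+A_{\mathcal H}$ for the rewards earned on the two sets. By (1),
$$\sum_{\mathcal H}u_i(b_i)\le R_s/\varepsilon.\tag{2}$$

(a) For $i\in\mathcal S$, two applications of (1) give
$$u_i(a_i)\ge\frac{u_i(b_i)}{b_i}\,u_i(c)^2\ge\frac{c^2\,u_i(b_i)^3}{b_i\max\{c,b_i\}^2}.$$
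Hölder's inequality then yields
$$\sum_{\mathcal S}u_i(b_i)\le A_{\mathcal S}^{1/3}(\Gamma/c)^{2/3},\qquad\Gamma=\sum_{\mathcal S}\sqrt{b_i}\,\max\{c,b_i\}.$$
Let $y$ be the sum of the $b_i\le c$ with $i\in\mathcal S$. These terms contribute at most $c\sqrt{\theta my}=\sqrt{2\theta y}$ to $\Gamma$, and the others contribute at most $(1-y)^{3/2}$. By Lemma 1, $\Gamma\le\sqrt{1+\theta}$.

(b) For $i\in\mathcal H$, (1) gives $u_i(a_i)\ge\sqrt{a_i}\min\{1,a_i/c\}$. Let $zh$ be the sum of the $a_i>c$ with $i\in\mathcal H$. Use subadditivity of the square root on those terms and convexity of $a^{3/2}$ on the others. Together with $h\le1$ and Lemma 1, this gives
$$A_{\mathcal H}\ge\sqrt{zh}+\frac{((1-z)h)^{3/2}}{c\sqrt{(1-\theta)m}}\ge\frac{h^{3/2}}{\sqrt2}\Big(\sqrt{2z}+\frac{(1-z)^{3/2}}{\sqrt{1-\theta}}\Big)\ge(1-\varepsilon)^{3/2}\sqrt{\frac{1+\theta}2}.$$

From (a) and (b), $\Gamma/c\le\sqrt m\,A_{\mathcal H}(1-\varepsilon)^{-3/2}$. Since $A_{\mathcal S}A_{\mathcal H}^2\le\frac4{27}R_s^3$,
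$$\sum_{\mathcal S}u_i(b_i)\le\frac{(mA_{\mathcal S}A_{\mathcal H}^2)^{1/3}}{1-\varepsilon}\le\frac{\rho R_s}{1-\varepsilon}.$$
Add (2) and take $\varepsilon=1/(1+\sqrt\rho)$. ∎

**Theorem 1, lower bound.** *Let $n=m-1$. Then $P_{\rm wc}(m)\ge(4n/27)^{1/3}$.*

**Proof.** There is nothing to prove unless the right side exceeds 1. Fix $C$ with $1\le C<(4n/27)^{1/3}$, and put
$$\alpha=\frac{3C}2,\qquad\beta=\frac{2n}{3C},\qquad\omega=\frac{4n}{27C^3}.$$
All three exceed 1. Choose an integer $I$ with $\omega^I>64C^6n\beta^2$. Let $J$ be the least integer with $\beta^J\ge4C^2\alpha^I$. The universe consists of

- linear states $\ell_w(a)=wa$, for $w=2C\alpha^i$ and $0\le i\le I$;
- saturating states $k_v(a)=v\min\{1,na\}$, for $v=\beta^j$ and $0\le j\le J$.

Suppose that a positive score earns at least $R^*/C$ on every configuration. Write $f(w)=s(\ell_w)$ and $g(v)=s(k_v)$. We examine four kinds of configuration.

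(a) Take one $\ell_{\alpha w}$ and $n$ copies of $\ell_w$. Then
$$\tfrac32w=\frac{\alpha w}{C}\le R_s\le w+\alpha w\,\frac{f(\alpha w)}{nf(w)}.$$
Hence $f(\alpha w)/f(w)\ge n/(3C)=\omega\alpha^2$.

(b) Take one $k_{\beta v}$ and $n$ copies of $k_v$. Then
$$\tfrac32\beta v=\frac{nv}{C}\le R_s\le\beta v+n^2v\,\frac{g(v)}{g(\beta v)}.$$
Hence $g(\beta v)/g(v)\le3Cn=\beta^2/\omega\le\beta^2$.

(c) Take one $\ell_w$ and one $k_v$, with $v\ge2Cw$. Then $v/C\le w+nv\,g(v)/f(w)$, so $f(w)\le2Cn\,g(v)$.

(d) Take one $\ell_{2C}$ and one $k_1$. Then $2\le1+2Cf(2C)/g(1)$, so $g(1)\le2Cf(2C)$.

Apply (a), (c), (b) and (d) in turn, and use $\beta^J\le4C^2\beta\alpha^I$:
$$\omega^I\alpha^{2I}f(2C)\le f(2C\alpha^I)\le2Cn\,g(\beta^J)\le2Cn\beta^{2J}g(1)\le64C^6n\beta^2\alpha^{2I}f(2C).$$
This contradicts the choice of $I$. Thus $P_{\rm wc}(m)\ge C$. ∎

### A.2 The average price

For $a\in(0,1]$, we have $d_x(\lambda)\ge a$ exactly when $u_x'(a)\ge\lambda$. Integrating the derivative by its level sets gives
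$$u_x(a)=\int_0^\infty\min\{a,d_x(\lambda)\}\,d\lambda.\tag{3}$$
Write $d_i=d_{x_i}$ and $D(\lambda)=\sum_id_i(\lambda)$. Two consequences of (3) are
$$R^*\le\int_0^\infty\min\{1,D(\lambda)\}\,d\lambda,\qquad u_x(d_x(\lambda))=\lambda d_x(\lambda)+\int_\lambda^\infty d_x(\nu)\,d\nu.\tag{4}$$
Suppose that each $e_i$ is either $0$ or $d_i(\lambda)$, and that $E=\sum_ie_i>0$. By (1) and (4),
$$R(\mathbf x,\mathbf e/E)\ge\frac{\sum_iu_i(e_i)}{\max\{1,E\}}\ge\lambda\min\{1,E\}.\tag{5}$$

**Theorem 2, upper bound.** *On every configuration, Algorithm 1 satisfies $\lim_{W\to\infty}\mathbb E R_s\ge R^*/(1+\ln m)$. Consequently $P_{\rm av}(m)\le1+\ln m$.*

**Proof.** Put $\lambda_i=u_i'(1/m)$ and $\bar\lambda=\max_i\lambda_i$. Define $e_i(\lambda)=d_i(\lambda)\mathbf 1\{\lambda\le\lambda_i\}$ and $E(\lambda)=\sum_ie_i(\lambda)$. By (3), the reward $R_{\rm eq}$ of equal shares satisfies
$$R_{\rm eq}\ge\sum_iu_i(1/m)=\sum_i\Big(\frac{\lambda_i}m+\int_{\lambda_i}^\infty d_i\Big)\ge\frac{\bar\lambda}m+\int_0^\infty(D-E).$$
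We have $\min\{1,D\}\le\min\{1,E\}+D-E$, and $E$ vanishes above $\bar\lambda$. Hence (4) gives
$$R^*\le R_{\rm eq}+Q,\qquad Q=\int_{\bar\lambda/m}^{\bar\lambda}\min\{1,E(\lambda)\}\,d\lambda.$$

Suppose that $\bar\lambda>0$, since otherwise $Q=0$. Exactly one grid point $\lambda=m^{\xi+k}$ lies in $(\bar\lambda/m,\bar\lambda]$, and it has density $1/(\lambda\ln m)$ on that interval. The entities with $\lambda_i\ge\lambda$ have scores $W^kd_i(\lambda)$. All the others have a lower power of $W$ or score zero. As $W\to\infty$, the allocation therefore tends to $\mathbf e(\lambda)/E(\lambda)$.

By (5) and bounded convergence, the limiting expected reward of steps 2–5 is at least $Q/\ln m$. Including step 1 gives at least $(R_{\rm eq}+Q)/(1+\ln m)$. Averaging over $\mu$ proves the last claim, since the average over random scores cannot exceed $\sup_s\mathbb E_\mu R_s$. ∎

**Theorem 2, lower bound.** *$\liminf_{m\to\infty}P_{\rm av}(m)/\ln m\ge1$.*

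**Proof.** We arrange states in families. A score can do well on only a few tasks of each family, and only a few families can receive an appreciable share in their own tasks.

Fix an integer $G\ge2$ and a real $q\in(1,2]$. Let $n=\lfloor m^{1/(G+1)}\rfloor\to\infty$, and put
$$L=\ln n,\qquad r=\lceil\sqrt L\rceil,\qquad Z=\lceil L^2\rceil,\qquad\Lambda=q^rZ,\qquad K=Z(G-1)r.$$
Then $K$, $\Lambda$ and $Z^r$ are all $n^{o(1)}$, and $\ln\Lambda=(1+o(1))\,r\ln q$.

There are $K$ states $(b,g,k)\in[Z]\times[G-1]\times[r]$, with rewards
$$u_{b,g,k}(a)=\Lambda^bq^k\min\{a,\ n^{-g}Z^{-k}\}.$$
The *family* $(b,g)$ consists of the $r$ states with these first two indices. For each $(b,g,j)$ in the same index set, form a configuration $\mathbf x_{b,g,j}$ containing

1. $n^gZ^j$ copies of each state of the family $(b,g)$;
2. $n^G$ copies of each state $(b',g',k')$ with $b'<b$;
3. $\big\lfloor n^{g'}/(K\Lambda^{b'-b+1})\big\rfloor$ copies of each state $(b',g',k')$ with $b'>b$.

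For large $m$, it has at most $Kn^G\le m$ entities. Dividing the resource equally among the copies of $(b,g,j)$ earns $v_{b,j}:=\Lambda^bq^j$. Give this configuration probability proportional to $1/v_{b,j}$. Then $P(\mu)\ge1/\sup_sY_s$, where
$$Y_s=\frac1K\sum_{b,g,j}\frac{R_s(\mathbf x_{b,g,j})}{v_{b,j}}.$$

Fix a positive score. Let $S_{b,g}$ be the sum of the $r$ scores in a family. Let $\sigma_{b,g,j}$ be the total share that this family receives in $\mathbf x_{b,g,j}$. Call the family *live* if $\sigma_{b,g,j}\ge1/Z$ for some $j$.

(a) *The reward within one family.* In $\mathbf x_{b,g,j}$, the entities of item 2 have slopes at most $\Lambda^{b-1}q^r=\Lambda^b/Z$, so together they earn at most $\Lambda^b/Z$. Each entity of item 3 earns at most $\Lambda^{b'+1}n^{-g'}/Z$, so together they also earn at most $\Lambda^b/Z$.

For $k>j$, the copies of $(b,g,k)$ earn at most $v_{b,j}(q/Z)^{k-j}$ in total. These terms sum to at most $4v_{b,j}/Z$. For $k\le j$, the copies receive the total share $\sigma_{b,g,j}z_k$, where $z_k=s(b,g,k)/S_{b,g}$ does not depend on $j$. Thus
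$$\frac{R_s(\mathbf x_{b,g,j})}{v_{b,j}}\le\frac6Z+\sigma_{b,g,j}\sum_{k\le j}z_kq^{k-j}.$$
If the family is not live, the last term is at most $1/Z$. In any case, its sum over $j$ is at most $q/(q-1)$, because $\sum_kz_k=1$. With $V$ denoting the number of live families,
$$Y_s\le\frac7Z+\frac q{q-1}\cdot\frac VK.\tag{6}$$

(b) *Live families are far apart.* Let $(b,g)$ and $(b',g')$ be live, with $b<b'$, and let $h$ be the corresponding multiplicity in item 3. Liveness of the two families gives
$$n^gZ^rS_{b,g}\ge hS_{b',g'}/Z,\qquad n^{g'}Z^rS_{b',g'}\ge n^GS_{b,g}/Z.$$
Multiplying, we get $h\le Z^{2r+2}n^{g+g'-G}$. Hence
$$\frac{n^{g'}}{K\Lambda^{b'-b+1}}\le h+1\le2Z^{2r+2}\,n^{\max\{0,\,g+g'-G\}}.$$
Put $\eta=\ln(2K\Lambda Z^{2r+2})/L=o(1)$. The number $\min\{g',G-g\}$ is at least 1 and at least $g'-g+1$. Taking logarithms gives
$$(b'-b)\ln\Lambda\ge L\big(\min\{g',G-g\}-\eta\big)\ge(1-\eta)L\,(g'-g+1).\tag{7}$$

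(c) *Counting live families.* Suppose that $V>0$. Let $b_1<\dots<b_l$ be the first indices of the live families. Let $g_i^-$ and $g_i^+$ be the least and greatest $g$ for which $(b_i,g)$ is live. Rearranging the sum and applying (7),
$$V\le\sum_{i=1}^l(g_i^+-g_i^-+1)=(g_1^+-g_l^-+1)+\sum_{i<l}(g_{i+1}^+-g_i^-+1)\le G+\frac{Z\ln\Lambda}{(1-\eta)L}.$$

Substitute this into (6). Since $1/Z$ and $G/K$ are $O(L^{-2})$, we obtain, uniformly in $s$,
$$Y_s\le(1+o(1))\,\frac{q\ln q}{(q-1)(G-1)L}.$$
As $L=(1+o(1))\ln m/(G+1)$, it follows that
$$\liminf_{m\to\infty}\frac{P_{\rm av}(m)}{\ln m}\ge\frac{G-1}{G+1}\cdot\frac{q-1}{q\ln q}.$$
Let $G\to\infty$ and $q\downarrow1$. ∎

### A.3 The price of correlation

**Theorem 3.** *Under Assumption 1, $P(\mu)\le2+\ln\kappa$. No bound below $H_{\lfloor\kappa\rfloor}$ holds for all $m$.*

**Proof.** Let $A=\sup_s\mathbb E_\mu R_s>0$ and $\bar D(\lambda)=\mathbb E_\mu D(\lambda)$. Applying (5) to the score $s(x)=d_x(\lambda)$ gives
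$$\mathbb E_\mu\min\{1,D(\lambda)\}\le\min\{1,A/\lambda\}.\tag{8}$$

Put $f_i=u_i(d_i(\lambda))$, $F=\mathbb E_\mu\sum_if_i$ and $D_{-i}=D(\lambda)-d_i(\lambda)$. Since $\max\{1,D(\lambda)\}\le1+D_{-i}$, inequality (5) also gives $A\ge\mathbb E_\mu\sum_if_i/(1+D_{-i})$. By Cauchy–Schwarz and Assumption 1,
$$F^2\le\Big(\mathbb E_\mu\sum_i\frac{f_i}{1+D_{-i}}\Big)\Big(\mathbb E_\mu\sum_if_i(1+D_{-i})\Big)\le AF\big(1+\kappa\bar D(\lambda)\big).$$
Using (4) to evaluate $F$, we get
$$\lambda\bar D(\lambda)+\int_\lambda^\infty\bar D\le A+\kappa A\,\bar D(\lambda).$$
The choice $\lambda=\kappa A$ gives $\int_{\kappa A}^\infty\bar D\le A$. Combining this with (4) and (8),
$$\mathbb E_\mu R^*\le\int_0^A1\,d\lambda+\int_A^{\kappa A}\frac A\lambda\,d\lambda+\int_{\kappa A}^\infty\bar D\le(2+\ln\kappa)A.$$

For the lower bound, let $T=\lfloor\kappa\rfloor$ and let $Z\ge2$ be an integer. For $k\in[T]$, take
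$$u_k(a)=\frac{\min\{a,Z^{-k}\}}{T-k+1}.$$
Configuration $j\in[T]$ has $Z^j$ copies of every state, and $\mu$ is uniform on these configurations. The calculation in Corollary 1(b) shows that Assumption 1 holds with constant $T\le\kappa$.

Configuration $j$ has optimal reward at least $1/(T-j+1)$, so the optimal rewards sum to at least $H_T$. Under a positive score, the copies of state $k$ receive the same total share $z_k=s(k)/\sum_{k'}s(k')$ in every configuration. The rewards of the score therefore sum to at most
$$\sum_{j=1}^T\Big(\sum_{k\le j}\frac{z_k}{T-k+1}+\sum_{k>j}Z^{j-k}\Big)\le1+\frac{2T}Z.$$
Let $Z\to\infty$. ∎

### A.4 Order-preserving layers

**Theorem 4.** *$\frac12m^{1/4}-1\le P_{\rm ord}(m)\le4\lceil m^{1/4}\rceil$.*

**Proof.** For the lower bound we may assume $m\ge16$. Let $r=\lfloor m^{1/4}\rfloor-1$, so that $r^4+r^3\le m$. Take two states, $\ell(a)=a$ and $h(a)=\min\{ra,r^{-2}\}$.

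If $s(h)\ge s(\ell)$, use one $\ell$ and $r$ copies of $h$. The entity $\ell$ receives at most $1/(r+1)$. The policy therefore earns at most $2/r$, while $R^*\ge1$.

If $s(\ell)>s(h)$, use $r^4$ copies of $\ell$ and $r^3$ copies of $h$. Each $h$ receives at most $r^{-4}$. The policy therefore earns at most 2, while $R^*\ge r$. In either case the ratio is at least $r/2\ge\frac12m^{1/4}-1$.

For the upper bound, let $r=\lceil m^{1/4}\rceil$ and use the scores $w_i=u_i(r^{-2})$. Order the $n\le m$ entities so that $w_1\ge\dots\ge w_n$. For each $k\ge1$, form a candidate allocation by dividing the resource equally among the first $\min\{k,n\}$ entities and then averaging the shares within each class of equal score. Every candidate is order-preserving. The policy selects the best candidate, whose reward we call $A$.

By (1), $u_i(a)\ge w_i\min\{1,r^2a\}$. This lower bound is concave and is the same for tied entities, so averaging does not decrease its sum. Hence, for every $k$,
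$$A\ge\min\{1,r^2/k\}\sum_{i\le\min\{k,n\}}w_i.\tag{9}$$
Let $\mathbf b$ be an optimal allocation. The following four groups cover all the entities, and each contributes at most $rA$ to $R^*$.

(a) *Entities with $w_i>A/r$.* By (9) with $k=r$, there are fewer than $r$ of them. If there are any, dividing the resource equally among them is a candidate. It gives each of them reward at least $u_i(1/r)\ge u_i(b_i)/r$.

(b) *Entities with $w_i\le A/r$ and $b_i\ge r^{-2}$.* By (1), $u_i(b_i)\le r^2b_iw_i\le rAb_i$.

(c) *Entities with $r^{-3}\le b_i<r^{-2}$.* There are at most $r^3$ of them, and each has $u_i(b_i)\le w_i$. Apply (9) with $k=r^3$.

(d) *Entities with $b_i<r^{-3}$.* Since $r^{-3}\le r/m$, we have $u_i(b_i)\le r\,u_i(1/m)$. Equal division among all entities is a candidate, so $A\ge\sum_iu_i(1/m)$.

Thus $R^*\le4rA$. ∎

## References

[1] D. Cai, S. H. Lim and L. Wynter. Efficient reinforcement learning in resource allocation problems through permutation invariant multi-task learning. arXiv:2102.09361, 2021.

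[2] Z. Jiang, D. Xu and J. Liang. A deep reinforcement learning framework for the financial portfolio management problem. arXiv:1706.10059, 2017.

[3] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[4] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

[5] O. E. Gilster and S. Tang. Precedence-aware resource allocation: Extending the AUTOC framework to multi-level treatments. arXiv:2610.34812, 2026.

[6] M. Hessel, H. Soyer, L. Espeholt, W. Czarnecki, S. Schmitt and H. van Hasselt. Multi-task deep reinforcement learning with PopArt. *AAAI*, 2019.

[7] J. Kleinberg and M. Raghu. Team performance with test scores. arXiv:1506.00147, 2015.

[8] S. Sekar, M. Vojnovic and S.-Y. Yun. A test score based approach to stochastic submodular optimization. arXiv:1605.07172, 2016.

[9] R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 29(3), 2004.

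[10] I. Caragiannis and A. A. Voudouris. Welfare guarantees for proportional allocations. arXiv:1402.3447, 2014.

[11] V. Gkatzelis, A. Psomas and X. Tan. Fair and efficient online allocations with normalized valuations. arXiv:2009.12405, 2020.

[12] M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News*, 37(4), 2006.

[13] A. V. Goldberg, J. D. Hartline and A. Wright. Competitive auctions and digital goods. *SODA*, 2001.

[14] A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.
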